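# EXACT BRANCHING WIDTH FOR IP COLUMN GENERATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The column generation algorithm of Vanderbeck and Wolsey branches on the number of selected columns that dominate a vector $p$. We ask how many positive components $p$ must be allowed to have. For $k\ge1$ and a given right hand side $b$, we show that $k$ components suffice for all column sets, costs and cardinality bounds if and only if at most $2k$ entries of $b$ are $2^{k-1}$ or more. In particular $\lceil m/2\rceil$ of the $m$ rows always suffice. We then show that one-dimensional cutting stock needs $(1/2-o(1))m$ components in the worst case. These instances have very large data. A second family has roll length $O(m^5)$ and needs $(1/6-o(1))m$ components.

Keywords: Integer Programming, Column Generation, Branching, Cutting Stock

## 1 Introduction

An exact column generation method needs a branching rule that the pricing problem can absorb. For set partitioning the usual rule is that of Ryan and Foster [10], which involves two rows at a time. Vanderbeck and Wolsey [15] extended it to general integer columns and right hand sides, and Vanderbeck [13, 14] developed their rule into branching on component bounds.

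The master problem considered in [15] is

$$
(P)\qquad z=\min\Big\{\sum_{q\in Q}c_q\lambda_q:\ \sum_{q\in Q}q\lambda_q=b,\ \ L\le\sum_{q\in Q}\lambda_q\le K,\ \ \lambda\in\mathbb Z_+^Q\Big\},
$$

where $Q\subset\mathbb Z_+^m$ is finite and $b\in\mathbb Z_+^m$. We write $M=\{1,\dots,m\}$, $\bar b=\max_ib_i$, and $z_{LP}$ for the value of the linear relaxation. Branching is on a fractional value of

$$
y(p)=\sum_{q\ge p}\lambda_q,\qquad p\in\mathbb Z_+^m .
$$

We call the number of positive components of $p$ its *width*. Each such component adds constraints to the pricing problem, so small width is desirable. Let $z_k$ be the value of $(P)$ when integrality of $\lambda$ is replaced by integrality of $y(p)$ for all $p$ of width at most $k$, including $p=0$. This is the best bound that branching of width $k$ can prove. Our question is how large $k$ must be for $z_k=z$.

For 0-1 columns, Proposition 5 of [15] gives width $\bar b+1$, and the cutting stock instances solved there never needed width above one. Vanderbeck [13] showed that $\lfloor\log_2f\rfloor+1$ component bounds suffice to cut off a point whose fractional parts sum to $f\ge1$. Da Silva and Schouery [11] note that in cutting stock their pair counts can all be integral at a fractional point. These results concern the separation of an arbitrary fractional point. That is more than an algorithm needs, since a convex combination of integer solutions does not have to be cut off. We know of no earlier result determining the width needed to reach the optimal value.

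Here we prove the following.

* For $k\ge1$, the equality $z_k=z$ holds for every problem $(P)$ with right hand side $b$ if and only if at most $2k$ entries of $b$ are at least $2^{k-1}$ (Proposition 3). Thus the least positive width that suffices for all problems with given $m$ and $\bar b\ge1$ is exactly
$$\min\{\lceil m/2\rceil,\ \lfloor\log_2\bar b\rfloor+2\}.$$
* For every $\varepsilon>0$ and all large $k$, width $k$ fails on a cutting stock instance with $m\le(6+\varepsilon)k$, $\bar b\le2^{(2+\varepsilon)k}$ and roll length $O(k^5)$ (Proposition 5).
* For every $0<\varepsilon<1/2$ and all large $m$, width $\lfloor(1/2-\varepsilon)m\rfloor$ fails on a cutting stock instance with at most $m$ item lengths (Proposition 9). So the bound $\lceil m/2\rceil$ is asymptotically sharp even when the columns are defined by one knapsack constraint.

Section 2 gives the branching rule, and Section 3 shows that it is best possible already for 0-1 columns. Sections 4 and 5 treat cutting stock. We close with consequences for other branching schemes and for cutting planes.

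## 2 A Branching Rule of Small Width

A *weighting* is a real function $\lambda$ on $\mathbb Z_+^m$ with finite support. Negative values are allowed. The weighting $\delta_0$ has weight 1 on the zero vector and no other weight. The *marginal* of $\lambda$ on $S\subseteq M$ is

$$\lambda^S(v)=\sum_{q:\,q_S=v}\lambda_q,\qquad v\in\mathbb Z_+^S .$$

We call $\lambda$ *$k$-integral* if its marginals on all sets of at most $k$ rows are integral. Taking $S=\emptyset$ shows that the total weight is then an integer.

If $p$ vanishes outside $S$, then $y(p)=\sum_{v\ge p_S}\lambda^S(v)$. In particular, if $v$ is maximal among the vectors with $\lambda^S(v)$ fractional, then $p=(v,0)$ has $y(p)$ fractional. This is the argument of Proposition 1 of [15], applied to a marginal.

**Observation 1.** A weighting is $k$-integral if and only if $y(p)$ is an integer for every $p$ of width at most $k$.

**Observation 2.** A $k$-integral solution satisfies one side of every branching of width at most $k$. Hence every finite tree built from such branchings has a leaf of LP value at most $z_k$.

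The next step is the halving argument of Vanderbeck [13].

**Proposition 1** *A nonnegative $j$-integral weighting that is not integral has total weight at least $2^j$.*

**Proof.** For $j=0$ the total weight is a positive integer. Let $j\ge1$. As the total is an integer, two distinct columns $q,q'$ have fractional weight. Choose $i$ with $q_i\ne q'_i$. The restrictions of the weighting to $\{x:x_i=q_i\}$ and to $\{x:x_i=q_i'\}$ are $(j-1)$-integral and not integral. By induction each has weight at least $2^{j-1}$. ∎

Fix $k\ge1$. Call row $i$ *heavy* if $b_i\ge2^{k-1}$, and *light* otherwise. Suppose that at most $2k$ rows are heavy, and partition them once and for all into sets $S_1,S_2$ of size at most $k$. Call $p$ *admissible* if

* its support lies in $S_1$, or lies in $S_2$, or
* it has width at most $k$ and is positive in some light row.

**Proposition 2** *Let $\lambda\ge0$ satisfy $\sum_qq\lambda_q=b$, and let $y(p)$ be integral for all admissible $p$. Then $\lambda$ is a convex combination of nonnegative integral weightings that vanish outside its support and have the same values $y(p)$ for all admissible $p$.*

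**Proof.** Let $i$ be light, let $t\ge1$, and restrict $\lambda$ to the columns with $q_i=t$. Suppose that this restriction is not $(k-1)$-integral. Then $\lambda^S(v)$ is fractional for some $S\ni i$ with $|S|\le k$ and some $v$ with $v_i=t$. A maximal $v'\ge v$ with $\lambda^S(v')$ fractional gives an admissible $p=(v',0)$ with $y(p)$ fractional, a contradiction.

The restriction is therefore $(k-1)$-integral. Its weight is at most $b_i<2^{k-1}$, so it is integral by Proposition 1. Hence every column that is positive in a light row has integer weight.

Let $\hat\lambda$ be the restriction of $\lambda$ to the other columns. The marginals of $\lambda$ on $S_1$ and $S_2$ are integral, and so are those of $\hat\lambda$. Regard each column $q$ in the support of $\hat\lambda$ as an edge of a bipartite graph, joining $q_{S_1}$ to $q_{S_2}$. Fixing the two marginals fixes the weighted degrees. By total unimodularity, $\hat\lambda$ is a convex combination of nonnegative integral edge weightings with the same degrees.

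Add $\lambda-\hat\lambda$ to each of them. For admissible $p$, the value $y(p)$ depends only on the marginal on $S_1$, or only on that on $S_2$, or only on $\lambda-\hat\lambda$. It is therefore unchanged. ∎

The vectors $0$ and $te_i$ are admissible, where $e_i$ is a unit vector, and $\sum_qq_i\lambda_q=\sum_{t\ge1}y(te_i)$. So the integral weightings in Proposition 2 have the same right hand side and total weight as $\lambda$. They also satisfy every admissible branching constraint that $\lambda$ satisfies.

**Observation 3.** If only admissible vectors have been used for branching, every fractional extreme point of a restricted master LP has an admissible $p$ with $y(p)$ fractional. The algorithm of [15], run with basic solutions, therefore needs no other branching vectors.

## 3 The 0-1 Case

We now show that the assumption on the heavy rows cannot be weakened. Write $|q|=\sum_iq_i$. The proof uses the fact that characters of low degree do not detect parity, which is familiar from degree lower bounds such as Grigoriev's [3].

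**Proposition 3** *Let $k\ge1$ and $b\in\mathbb Z_+^m$. If at most $2k$ entries of $b$ are at least $2^{k-1}$, then $z_k=z$ for every problem $(P)$ with right hand side $b$. Otherwise there is a feasible problem with right hand side $b$, $Q=\{0,1\}^m$ and integer costs for which $z_k\le z-1$.*

**Proof.** The first claim follows from Proposition 2. For the second, let $T$ be a set of $2k+1$ heavy rows. Put $c_q=2^k$ if $|q|$ is even and $c_q=0$ if $|q|$ is odd.

In an integer solution the number of odd columns has the parity of $|b|$. So if $L=K$ and $K-|b|$ is odd, some even column is used and $z\ge2^k$. The values of $K$ chosen below are at least $\bar b$, so $(P)$ is feasible.

Let $O$ be the set of the $4^k$ odd 0-1 vectors with support in $T$, and let $r=b-2^{k-1}\sum_{i\in T}e_i$. Define $\sigma$ by placing weight $2^{-k}$ on each member of $O$ and adding weight $r_i$ on each $e_i$. Prescribing 0-1 values in $s\le k$ rows of $T$ leaves $2^{2k-s}$ members of $O$. Hence $\sigma$ is $k$-integral. It has right hand side $b$, total weight $2^k+|r|$ and cost zero.

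If $k=1$, take $L=K=2+|r|$. Then $K-|b|=-1$, and $\sigma$ shows that $z_1=0$.

If $k\ge2$, take $L=K=2^k+|r|+1$. Since $|b|=(2k+1)2^{k-1}+|r|$, the number $K-|b|$ is again odd. For $U\subseteq T$ let $\chi_U(q)=(-1)^{\sum_{i\in U}q_i}$, and define a weighting on $O$ by

$$\nu_q=4^{-k}\sum_{U\subseteq T,\ |U|\le k}\chi_U(q).$$

The sum has $4^k$ terms, so $|\nu_q|\le1$.

We have $\sum_{q\in O}\chi_U(q)\chi_V(q)=0$ unless the symmetric difference of $U$ and $V$ is $\emptyset$ or $T$. The latter is impossible when $|U|,|V|\le k$. Thus

$$\sum_{q\in O}\nu_q\chi_V(q)=1=\chi_V(0)\qquad\text{for all }V\subseteq T,\ |V|\le k.$$

The characters $\chi_V$ with $V\subseteq S$ span the functions on $\{0,1\}^S$. So $\nu$ and $\delta_0$ have the same marginals on all sets of at most $k$ rows. It follows that

$$\lambda=\sigma+2^{-k}\nu+(1-2^{-k})\delta_0$$

is nonnegative and has the same marginals as $\sigma+\delta_0$ on these sets. It is therefore feasible and $k$-integral, and its cost is $2^k-1$. ∎

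For example, branching on pairs of rows is exact for all problems with right hand side $b$ precisely when at most four entries of $b$ exceed 1.

## 4 The Cutting Stock Case

Now let $Q=\{q\in\mathbb Z_+^m:aq\le A\}$, where the item lengths $a_j$ and the roll length $A$ are positive integers. Each nonempty pattern costs 1, the empty pattern costs either 0 or 1, and the cardinality bounds are not binding. The *waste* of a pattern is $A-aq$. We say that an instance *resists width $k$* if

$$\lceil z_k\rceil=\lceil z_{LP}\rceil<z .$$

In that case no amount of branching of width $k$ improves the rounded root bound.

We shall construct $k$-integral solutions whose total waste is positive but smaller than the positive waste of any pattern. Call a weighting $\mu$ *$k$-trivial modulo $N$* if $(\mu-\delta_0)/N$ is $k$-integral.

**Proposition 4** *Let $k\ge1$. Let $N_0,\dots,N_d$ be positive integers whose product $D>1$ divides $A$, and let $h_0,\dots,h_d$ be integers with $\sum_ih_i/N_i+1/D\in\mathbb Z$. Suppose that*

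*i) for each $i$, some weighting $\mu_i$ supported on patterns of zero waste is $k$-trivial modulo $N_i$;*

*ii) no pattern has waste in $\{1,\dots,A/D\}$.*

*Then for some demand vector $b$ the instance resists width $k$.*

**Proof.** The weighting $\sum_i(h_i/N_i)(\mu_i-\delta_0)$ is $k$-integral. Replace each weight by its fractional part. The result $\lambda$ is nonnegative and $k$-integral. It has $\lambda_0=1/D$, and all its other patterns have zero waste.

The total weight $\kappa$ and the vector $b=\sum_qq\lambda_q$ are integral, and $\kappa A-ab=A/D$. Hence

$$\kappa-1/D=ab/A\le z_{LP}\le z_k\le\kappa .$$

If $z\le\kappa$, add empty patterns to an optimal solution until it has $\kappa$ rolls. Its total waste is then $A/D$, which contradicts ii). ∎

The first application starts from Fieldhouse's instance [2], with roll length 30 and item lengths 15, 10 and 6. We use larger primes and split each length into several item types.

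**Proposition 5** *For every $\varepsilon>0$ and all sufficiently large $k$, some instance with distinct item lengths, $m\le(6+\varepsilon)k$, $\bar b\le2^{(2+\varepsilon)k}$ and $A=O(k^5)$ resists width $k$.*

**Proof.** Assume $\varepsilon\le1$. Take distinct primes $N_0,N_1,N_2$ in $(k,(1+\varepsilon/3)k]$, and put $A=D=N_0N_1N_2$. Class $i$ consists of $N_i+k$ item types, all of length $A/N_i$ for the moment.

Let $\mu_i$ give weight 1 to every 0-1 pattern made of $N_i$ items of class $i$. For $0\le j\le k$, any $j$ given items of the class lie in $\binom{N_i+k-j}{k}$ of these patterns. Modulo $N_i$ this number is 1 for $j=0$ and 0 otherwise. By Observation 1, $\mu_i$ is $k$-trivial modulo $N_i$.

Define $0\le h_i<N_i$ by $h_iA/N_i\equiv-1\pmod{N_i}$. Then $\sum_ih_i/N_i=n-1/A$ with $n\in\{1,2\}$. In a pattern of length $A-1$, the number of items of class $i$ is congruent to $h_i$ modulo $N_i$, so the pattern has length at least $nA-1$. Thus Proposition 4 applies whenever $n=2$.

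To see that $n=2$ occurs, choose the primes at random. The interval contains $\Omega(k/\log k)$ primes, and they are distinct modulo $N_0$. Vinogradov's inequality [16] states that

$$\Big|\sum_{x\in X}\sum_{x'\in X}\exp(2\pi\sqrt{-1}\,txx'/N_0)\Big|\le|X|\sqrt{N_0}$$

for any set $X$ of residues and any $t\not\equiv0\pmod{N_0}$. Apply it to the inverses of the other primes in the interval. Since $h_0\equiv-N_1^{-1}N_2^{-1}$, each fixed nontrivial Fourier coefficient of the distribution of $h_0/N_0$ tends to zero. The condition $N_1\ne N_2$ changes these coefficients by $o(1)$. So $h_0/N_0$ is asymptotically uniform on $[0,1)$, and by symmetry the mean of $n$ tends to $3/2$. Hence some triple has $n=2$.

We have $m=N_0+N_1+N_2+3k\le(6+\varepsilon)k$. The weights constructed in Proposition 4 are below 1, so the demands in class $i$ are at most $2^{N_i+k}$.

It remains to make the lengths distinct. Let $N=\max_iN_i$ and $G=2N^2$. Give the items of class $i$ the lengths $GA/N_i+j$ for $0\le j<N_i+k$, and take roll length $GA+G-1=O(k^5)$. An old pattern has at most $N$ pieces, so its increments $j$ sum to less than $G$ and it remains feasible. An infeasible vector remains infeasible. Thus $Q$ is unchanged. ∎

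For $k=2$ one can use the primes 3, 5 and 7. Before the last step the roll length is 105, and the data are as follows.

| Length | Item types | Demand per type | Patterns used | Weight of each |
|---|---|---|---|---|
| 35 | 5 | 2 | all 3-subsets | 1/3 |
| 21 | 7 | 12 | all 5-subsets | 4/5 |
| 15 | 9 | 24 | all 7-subsets | 6/7 |

With weight $1/105$ on the empty pattern, this is a 2-integral solution of total weight 51 and total waste 1. No pattern has length 104, so $z\ge52$.

## 5 Cutting Stock Instances Needing Nearly Half of the Rows

The constant $1/6$ arises because the three weightings above use disjoint sets of items. To reach $1/2$ we let many weightings share all the items. This requires a general source of $k$-trivial weightings, a set of integer points with small convex hull, and a suitable choice of moduli.

We begin with the weightings. The binomial form of equation (1) below is suggested by the theory of weak subintegrality of Reid, Roberts and Singh [9], but no result of that theory is needed.

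**Proposition 6** *Let $k\le m$, let $B$ be an integer matrix with columns $B_1,\dots,B_m$, and let $g$ be an integer vector. Suppose that for all $S,S'\subseteq M$ of size $k$,*

*a) $g$ is a combination of the columns $B_j$, $j\notin S$, with all coefficients positive;*

*b) $g$ is an integer combination of the columns $B_j$, $j\notin S\cup S'$.*

*Then there is an integer $E$ such that, for every sufficiently large $N$ coprime to $E!$, some weighting supported on $\{q\in\mathbb Z_+^m:Bq=Ng\}$ is $k$-trivial modulo $N$.*

**Proof.** Identify an integral weighting $\mu$ with the polynomial $\sum_q\mu_qt^q$ in $\mathcal R=\mathbb Z[t_1,\dots,t_m]$, and give $t^q$ the degree $Bq$. Taking the marginal on $S$ is the ring homomorphism $\phi_S$ that sets $t_j=1$ for $j\notin S$. We need a homogeneous $\mu$ of degree $Ng$ with $\phi_S(\mu)\equiv1\pmod N$ for all $S$ of size $k$.

Let $I_S$ be the ideal generated by the binomials $t^f-t^{f'}$, where $f,f'\in\mathbb Z_+^m$ vanish on $S$ and $Bf=Bf'$. This ideal is homogeneous, and $\phi_S(I_S)=0$.

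In Steps 1 to 3 we assume that the coefficients in a) are integers. For each $S$ they define a monomial $u_S$ of degree $g$ that contains exactly the variables outside $S$.

*Step 1: a power of $u_S-u_{S'}$ lies in $I_S+I_{S'}$.* By b), write $g=Bf-Bf'$ with $f,f'\in\mathbb Z_+^m$ vanishing on $S\cup S'$. Then $t^{f'}u_S-t^f\in I_S$ and $t^{f'}u_{S'}-t^f\in I_{S'}$, so

$$t^{f'}(u_S-u_{S'})\in I_S+I_{S'} .$$

Each variable of $t^{f'}$ divides both $u_S$ and $u_{S'}$. Hence $t^{f'}$ divides a power of $u_S-u_{S'}$, and the claim follows.

*Step 2: there are exponents $r_S\ge1$ and an $\mathcal R$-linear map $\Lambda:\mathcal R[Y]\to\mathcal R$ with $\Lambda(1)=1$ and $\Lambda(J_S)\subseteq I_S$ for all $S$, where $J_S$ is the ideal of $\mathcal R[Y]$ generated by $I_S$ and $(Y-u_S)^{r_S}$.*

We treat the sets one at a time. For the first set take $r_S=1$ and let $\Lambda$ be evaluation at $u_S$.

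Let $S$ be a new set. For each earlier $S'$, Step 1 shows that

$$Y-u_S=(Y-u_{S'})+(u_{S'}-u_S)$$

has a power in $I_S\mathcal R[Y]+J_{S'}$. Multiplying these powers gives an exponent $r_S\ge1$ and a polynomial $\Theta\in I_S\mathcal R[Y]$ such that $\Theta-(Y-u_S)^{r_S}$ lies in every earlier $J_{S'}$.

Divide $F\in\mathcal R[Y]$ as $F=F_0+(Y-u_S)^{r_S}F_1$, where $F_0$ has degree less than $r_S$ in $Y$. Set

$$\Lambda'(F)=\Lambda(F_0+\Theta F_1).$$

This map is $\mathcal R$-linear and has $\Lambda'(1)=1$. For each earlier $S'$ we have $\Lambda'(F)-\Lambda(F)\in\Lambda(J_{S'})\subseteq I_{S'}$, so the earlier conditions persist. By linearity, $\Lambda'$ maps $I_S\mathcal R[Y]$ into $I_S$. It also maps $(Y-u_S)^{r_S}F_1$ to $\Lambda(\Theta F_1)\in I_S$. So $\Lambda'$ satisfies the new condition as well.

*Step 3: a sequence of weightings.* For $n\ge0$ let $\mu_n$ be the homogeneous component of degree $ng$ of $\Lambda(Y^n)$. Let $\zeta_{S,i}$ be the component of degree $ig$ of $\Lambda((Y-u_S)^i)$. Expanding $Y^n$ about $u_S$ gives

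$$\mu_n=\sum_{i=0}^n\binom ni u_S^{\,n-i}\zeta_{S,i}.$$

Here $\zeta_{S,0}=1$, and $\zeta_{S,i}\in I_S$ for $i\ge r_S$ because $I_S$ is homogeneous. Since $\phi_S(u_S)=1$, for any $E\ge\max_Sr_S$ we obtain

$$\phi_S(\mu_n)=1+\sum_{i=1}^{E}\binom ni\phi_S(\zeta_{S,i}).\tag{1}$$

*Step 4: the general case.* The coefficients in a) can be taken rational. Adding a large multiple of them to a bounded multiple of the integer coefficients from b) shows that, for all large integers $s$, the vector $sg$ satisfies a) with integer coefficients. It also satisfies b).

Fix such a large $s$. Apply Step 3 to $sg$ and to $(s+1)g$, obtaining sequences $\mu'_n$ and $\mu''_n$ with a common $E$. For each integer $x$ with $N/(s+1)\le x\le N/s$, the product

$$W_x=\mu'_{(s+1)x-N}\;\mu''_{N-sx}$$

is homogeneous of degree $Ng$. By (1), $\phi_S(W_x)=F_S(x)$, where $F_S$ is a polynomial of degree at most $2E$ in $x$.

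For large $N$ the range of $x$ contains $2E+1$ consecutive integers. Newton's difference formula gives integers $\gamma_x$, indexed by these values, such that $F(0)=\sum_x\gamma_xF(x)$ for every polynomial $F$ of degree at most $2E$. Then $\mu=\sum_x\gamma_xW_x$ satisfies

$$\phi_S(\mu)=F_S(0)=\Big(1+\sum_{i=1}^E\binom{-N}{i}\phi_S(\zeta'_{S,i})\Big)\Big(1+\sum_{i=1}^E\binom Ni\phi_S(\zeta''_{S,i})\Big).$$

When $N$ is coprime to $E!$, it divides all of these binomial coefficients. ∎

Next we choose the points that will define $B$.

**Proposition 7** *For $0<\varepsilon<1/2$ there is a positive integer $H$ with the following property. For all sufficiently large $m$ there are a dimension $d$ and distinct points $v_1,\dots,v_m\in\mathbb Z^d$ such that*

*i) the convex hull of any $(1/2+\varepsilon)m$ or more of the points contains $0,e_1,\dots,e_d$ in its interior;*

*ii) any $2\varepsilon m$ or more of the vectors $(1,v_j)$ generate a group containing $H\mathbb Z^{d+1}$;*

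*iii) $C=\mathrm{conv}\{v_1,\dots,v_m\}$ has volume less than $H^{-d-1}$.*

**Proof.** Fix an odd integer $n=2\rho+1\ge6/\varepsilon$. Put $H=n!$ and $d=\lfloor m^{1/3}\rfloor$. Draw the points independently and uniformly from $\Omega=\{-\rho,\dots,\rho\}^d$. They are distinct with probability at least $1-m^2n^{-d}$.

By Hoeffding's inequality, a fixed subset of $\Omega$ of density $\beta$ receives $(\beta+\varepsilon/2)m$ or more points with probability at most $\exp(-\varepsilon^2m/2)$. With probability tending to 1, this happens for no member of any prescribed family of $2^{o(m)}$ subsets. We use two such families.

For i), take the closed halfspaces whose boundary contains a point $\gamma\in\{0,e_1,\dots,e_d\}$. By Sauer's lemma they cut out at most $(|\Omega|+1)^{d+1}=2^{O(d^2)}$ subsets of $\Omega$. Reflection in $\gamma$ exchanges the two open sides of the boundary, and maps all but a fraction $2/n$ of $\Omega$ into $\Omega$. The boundary itself has density at most $1/n$. So each halfspace has density at most $1/2+3/n\le1/2+\varepsilon/2$, and receives fewer than $(1/2+\varepsilon)m$ points. This gives i) by separation.

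For ii), take the sets $\{v\in\Omega:(1,v)\in\Gamma\}$, where $\Gamma$ is a group generated by a subset of $\{1\}\times\Omega$. A maximal linearly independent set of these generators spans a subgroup of index at most $(\rho\sqrt{d+1})^{d+1}$ in $\Gamma$, by Hadamard's inequality. Each further generator that is needed at least halves the index. So $O(d\log d)$ generators suffice, and there are $2^{O(d^2\log d)}$ such groups.

If one of these sets has density above $1/n$, it contains two points on a line parallel to each coordinate axis. Then $\Gamma$ contains $\{0\}\times H\mathbb Z^d$ and some $(1,v)$, hence all of $H\mathbb Z^{d+1}$. The remaining sets receive fewer than $(1/n+\varepsilon/2)m<2\varepsilon m$ points. This gives ii).

For iii) we use Maurey's sampling argument [8]. A point $x\in C$ is the mean of a distribution on the $v_j$. The average of $s$ independent samples from it has expected squared distance at most $\rho^2d/s$ from $x$. Taking $s=\lceil\sqrt d\rceil$, we see that $C$ is covered by $m^s=2^{o(d)}$ balls of radius $\rho d^{1/4}$. Each has volume at most $(\sqrt{2\pi e}\,\rho d^{-1/4})^d$. As $\rho$ and $H$ are fixed, iii) holds for large $d$. ∎

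The last ingredient lets us place the fractions $h_i/N_i$ of Proposition 4 wherever we wish modulo 1.

**Proposition 8** *Let $U\subseteq\mathbb R^d$ be nonempty, open and invariant under integer translations. Let $E$ be a positive integer and $\eta>0$. There are pairwise coprime integers $N_0,\dots,N_d>1/\eta$, all coprime to $E!$, and integers $h_0,\dots,h_d$ such that*

$$|N_i/N_l-1|<\eta\ \text{ for all }i,l,\qquad\sum_{i=0}^d\frac{h_i}{N_i}=1-\frac1{N_0\cdots N_d},\qquad\Big(\frac{h_1}{N_1},\dots,\frac{h_d}{N_d}\Big)\in U .$$

**Proof.** For $0\le i\le d$ let

$$\omega_i(\tau)=\prod_{l\ne i}\frac{\tau+l}{l-i}.$$

These are the Lagrange polynomials for the nodes $0,-1,\dots,-d$. They sum to 1, and no nontrivial linear combination of $\omega_1,\dots,\omega_d$ is constant. By Weyl's criterion for a continuous parameter [6], the curve $(\omega_1(\tau),\dots,\omega_d(\tau))$ is equidistributed modulo $\mathbb Z^d$ as $\tau\to\infty$. So it lies in $U$ for arbitrarily large rational $\tau$.

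Fix such a $\tau$. Choose a large integer $X$ for which every $x_i=X/(\tau+i)$ is a multiple of $E!$ and every $h_i=\omega_i(\tau)x_i$ is an integer. Put $N_i=1+x_i$. Expansion in partial fractions with respect to $X$ gives

$$\frac1{N_0\cdots N_d}=\sum_i\frac{\omega_i(\tau)}{N_i}=1-\sum_i\frac{h_i}{N_i}.$$

This identity forces the least common multiple of the $N_i$ to equal their product, so they are pairwise coprime. As $X\to\infty$ we have $h_i/N_i\to\omega_i(\tau)$ and $N_i/N_l\to(\tau+l)/(\tau+i)$. It suffices to take first $\tau$ and then $X$ large. ∎

We can now assemble the instance.

**Proposition 9** *For $0<\varepsilon<1/2$ and all sufficiently large $m$, some cutting stock instance with at most $m$ item types, all of distinct lengths, resists width $k=\lfloor(1/2-\varepsilon)m\rfloor$.*

**Proof.** Take $H$, $d$, $v_j$ and $C$ from Proposition 7. Let $B_j$ be the image of $(1,v_j)$ under the unimodular map $(s,v)\mapsto(s-\sum_iv_i,\,v)$, with coordinates numbered $0,\dots,d$. This map sends $(1,0),(1,e_1),\dots,(1,e_d)$ to the unit vectors of $\mathbb Z^{d+1}$.

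By i) and ii) of Proposition 7, Proposition 6 applies when $g$ is $H$ times any of these unit vectors. Let $E$ serve for all $d+1$ of them.

By iii), the dilate $HC$ has a compact neighbourhood $C'$ of volume less than $1/H$. Define

$$U=\{\theta\in\mathbb R^d:\ w\theta\notin C'+\mathbb Z^d\ \text{ for }w=1,\dots,H\}.$$

This set is open and invariant under integer translations. Multiplication by $w$ preserves the uniform measure on $\mathbb R^d/\mathbb Z^d$, so each $w$ excludes measure less than $1/H$. Hence $U$ is nonempty.

Take $N_i$ and $h_i$ from Proposition 8, with $\eta$ sufficiently small in terms of the data chosen so far. Put $\theta=(h_1/N_1,\dots,h_d/N_d)\in U$ and

$$D=N_0\cdots N_d,\qquad a_j=D\sum_{i=0}^d\frac{B_{ij}}{N_i},\qquad A=HD .$$

Each column of $B$ sums to 1, so

$$a_j/D=(1+O(\eta))/N_i\qquad\text{for all }i,j.\tag{2}$$

Here and below the implied constants depend only on $B$ and $H$. In particular the $a_j$ are positive integers. They are distinct, since $a_j=a_{j'}$ implies $B_{ij}\equiv B_{ij'}\pmod{N_i}$ for every $i$, and the $N_i$ are large.

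We check the hypotheses of Proposition 4. If $Bq$ is $N_iH$ times the $i$th unit vector, then $aq=A$. So Proposition 6 supplies the weightings required in i).

For ii), suppose that a pattern $q$ has waste $w\in\{1,\dots,H\}$, and let $x=Bq$. Then $\sum_ix_i/N_i=H-w/D$, so $\sum_i(x_i-wh_i)/N_i$ is an integer. As the $N_i$ are pairwise coprime, each term is an integer. Therefore

$$\xi=(x_1/N_1,\dots,x_d/N_d)\in w\theta+\mathbb Z^d .$$

On the other hand, (2) and $aq/D=H-w/D$ give $|q|/N_i=H+O(\eta)$. The point $\bar v=\sum_jq_jv_j/|q|$ lies in $C$, and $\xi_i=\bar v_i|q|/N_i$. So $\xi$ is within $O(\eta)$ of $HC$, and hence lies in $C'$. This contradicts $\theta\in U$. ∎

Together with Proposition 3, this shows that the worst case width for cutting stock with $m$ item types is $(1/2-o(1))m$.

## 6 Further Remarks

The lower bounds are not special to the sets $\{q:q\ge p\}$. A $k$-integral solution makes $\sum_qF(q)\lambda_q$ integral whenever $F$ is a sum of integer-valued functions of at most $k$ components of $q$. This covers the component bound sets of [13, 14] when they involve at most $k$ components of $q$. It does not cover branching on auxiliary quantities that depend on many rows, such as the arcs of the flow model [12], or the repeated merging of items in [11].

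Cutting planes derived from few rows do not help either. Take any two sets $S_1,S_2$ of at most $k$ rows, and regard the columns as edges of a bipartite multigraph as in Proposition 2. This shows that a $k$-integral solution lies in the integer hull of every relaxation of $(P)$ that keeps only $2k$ of the equations and the cardinality bounds. In particular it satisfies all subset-row inequalities [5] on at most $2k$ rows. The use of total unimodularity to dispense with integrality constraints is well established, see [1, 4]. Proposition 3 shows that splitting the rows in two already gives the full saving in width.

The cutting stock examples use the empty pattern, but this can be avoided at the price of doubling $m$. Let $u\ge1$ bound the entries of the patterns used in Proposition 4. Replace item $j$ by two items of lengths $G+a_j$ and $G$, where $G>A+mu\max_ja_j$, and take roll length $muG+A$. Replace each pattern $q$ in the fractional solution by $(q,u\mathbf 1-q)$. The new patterns are maximal, and their wastes and $k$-integrality are preserved. A pattern of waste at most $A$ has exactly $mu$ pieces, so wastes $1,\dots,A/D$ remain impossible. Equal lengths can be separated as in Proposition 5.

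Some questions remain open for cutting stock. In terms of the demands, the worst case width lies between $(1/2-o(1))\log_2\bar b$ and $\log_2\bar b+2$. In terms of the roll length it lies between $\Omega(A^{1/5})$ and $\sqrt{2A}$, the latter because a pattern contains fewer than $\sqrt{2A}$ distinct lengths. Our examples guarantee a gap of one roll. The gap $z-z_{LP}$ has recently been shown to be unbounded [7], and we do not know whether $z-z_k$ is unbounded for every fixed $k$. Finally, we have not studied how the size of the enumeration tree depends on the width.
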